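# EXACT BIT LOADING IN OFDM NETWORKS BY REDUCTION TO LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract–** On one OFDM link with $N$ subcarriers, the minimum-power integer bit loading can be computed in $O(N)$ operations, whatever the bit rate. This paper treats $n$ links whose rates must be chosen jointly. The subcarriers are orthogonal and obey the gap approximation. Arithmetic, floor and binary exponent operations have unit cost.

First, exact integer loading over any box-integer rate polytope is reduced to $O(nN)$ piecewise linear problems over that polytope, each with $O(n^2)$ pieces. For single-commodity flows, totally unimodular systems and submodular flows with integer data, the optimum is thus found in $N\cdot\mathrm{poly}(n)$ operations, independently of demands, bit caps and channel gains.

Second, arbitrary bounded systems of linear constraints on rates and powers are allowed, and one subcarrier per link may time-share. Feasibility is then decided exactly by $O(n^2(1+\log^* b_{\max}))$ linear programs of polynomial dimensions, where $b_{\max}$ is the largest bit cap. The dependence on $b_{\max}$ disappears for multicommodity routing with power constraints that involve no rates. This second result concerns feasibility, not optimization.

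**Keywords–** Optimum bit loading, OFDM networks, exponential costs, strongly polynomial algorithms, submodular flows, iterated logarithm

## 1. INTRODUCTION

An orthogonal frequency division multiplexing (OFDM) link spreads its data over subcarriers of unequal quality, and bit loading decides how many bits each one carries. In a relay or mesh network the rate of a link is itself unknown, because traffic can take several routes. Routing and loading must then be optimized together [1], often under power budgets at the nodes.

For a single link the problem is settled. In [2], Hatam and Masnadi-Shirazi give an analytical solution that takes $O(N)$ operations. An earlier linear-time method is due to Campello [3]. The advantage stressed in [2] is that the work grows with neither the target rate nor the bit caps. We ask whether this advantage survives in a network, where no single water level describes the optimum.

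The network problem is a separable convex program. In [4–6], such programs are solved over flows, totally unimodular systems and submodular flows by scaling. The number of phases is logarithmic in the range of the variables. The almost-linear-time algorithm of [7] also needs bounds on the numerical data. In [8], it is shown that arithmetic and comparisons alone cannot remove the dependence on the data for general convex costs.

Data-independent bounds are known for special objectives. Linear costs are treated in [9, 10], quadratic flows and certain market problems in [11], and separable quadratic programs in [12]. A single polymatroid can be decomposed into single-constraint problems [13]. The work closest to our first result is [14], which computes lexicographically min-max integer flows in strongly polynomial time. That objective is the limit of exponential costs as the base tends to infinity. It does not give minimum power, for which the base is two (see section 5).

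This paper proves two results for orthogonal subcarriers under the gap approximation. As in [2], the floor and the binary exponent are unit-cost operations.

- **Theorem 1** solves the integer minimum-power problem over every box-integer rate region, given a routine for piecewise linear problems with few pieces over that region. For flows, totally unimodular systems and submodular flows with integer data, the total work is linear in $N$, polynomial in $n$, and independent of all numerical data. We know of no earlier data-independent bound for these problems, even with one subcarrier per link.
- **Theorem 2** decides feasibility of time-shared loading when rates and powers are restricted to an arbitrary polytope. The number of linear programs depends on the bit caps only through an iterated logarithm. If rates and powers are constrained separately and the rate matrix is integral, a bound on its subdeterminants can replace the bit caps.

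Section 2 formulates the two problems. Section 3 introduces the tools. Subsections 4-a and 4-b give the algorithms, and subsection 4-c compares them with existing ones. Section 5 works through two examples. The proofs are collected in Appendix A.

## 2. OPTIMUM BIT LOADING IN A NETWORK

There are $n$ links. Link $e$ owns a set $S_e$ of $N_e$ subcarriers. These sets are disjoint, and $N=\sum_e N_e\ge1$. Under the gap approximation, subcarrier $i$ needs the power

$$P_i(b_i)=C_i(2^{b_i}-1),\qquad b_i\in\{0,1,\dots,u_i\},\tag{1}$$

where $C_i>0$ is rational and $u_i\ge1$ is an integer. Put $b_{\max}=\max_i u_i$ and $U_e=\sum_{i\in S_e}u_i$. A link with $N_e\ge1$ is a *radio link*. A link with $N_e=0$ is *wired* and uses no power.

Let $\Omega\subset\mathbb R^n$ be a nonempty polytope of permitted rate vectors, with $0\le x_e\le U_e$ on radio links. The network integer bit loading (NIBL) problem is

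$$\text{Minimize }\sum_iP_i(b_i)\quad\text{Subject to: } x\in\Omega\cap\mathbb Z^n,\quad \sum_{i\in S_e}b_i=x_e\ \text{ on radio links}.\tag{2}$$

The problem of [2] is the case $n=1$, $\Omega=\{B\}$.

For integer $k\in[0,U_e]$, let $F_e(k)$ be the least power with which link $e$ carries $k$ bits. Extend $F_e$ linearly between consecutive integers, and put $F_e=0$ on wired links. Then (2) asks for an integer minimizer over $\Omega$ of

$$\Phi(x)=\sum_eF_e(x_e).$$

With two weighted power budgets, integer feasibility is NP-hard. Indeed, take one subcarrier per link, $C_i=u_i=1$ and $\sum_ib_i=N/2$. Budgets with weights $g_i$ and $\max_jg_j-g_i$ can force $\sum_ig_ib_i=\frac12\sum_ig_i$, which is the equal-cardinality partition problem.

For general constraints we therefore permit time-sharing. A fractional rate $x_e$ is achieved with average power $F_e(x_e)$ by letting one subcarrier alternate between two consecutive bit values.

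In the second problem all $n$ links are radio links. Let $Q^0$ be a polytope in the rates $x$, the allotted powers $p$ and any auxiliary variables. It is given by linear inequalities with arbitrary real coefficients, including $0\le x_e\le U_e$ and $p_e\ge0$. The time-shared bit loading (TSBL) problem is to find a point of $Q^0$ with

$$p_e\ge F_e(x_e),\qquad e=1,\dots,n,\tag{3}$$

or to report that none exists. It covers multicommodity routing, node budgets and interference masks. To constrain individual subcarriers, make each one a link.

An *operation* is an arithmetic operation, a comparison, a floor, an evaluation of $\lfloor\log_2t\rfloor$, or a multiplication by $2^j$ for an integer $j$. The last two read and change the exponent of a floating-point number. We write $\log^*t$ for the number of times $\log_2$ must be applied to $t$ to reach a value at most 1. Distances are measured in the maximum norm.

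## 3. DISCRETE OPTIMIZATION TOOLS

### a) The single link

The *increments* of subcarrier $i$ are the numbers $C_i2^j$ with $0\le j<u_i$. They increase with $j$, so $F_e(k)$ is the sum of the $k$ smallest increments on link $e$. Hence $F_e$ is convex, and it is strictly increasing on a radio link. Break ties by subcarrier index, and let $b^e(k)$ be the resulting loading.

Put $a_i=\lfloor\log_2C_i\rfloor$. For an integer *level* $L$, the number of increments on link $e$ that are smaller than $2^L$ is

$$X_e(L)=\sum_{i\in S_e}\big[(L-a_i)^+-(L-a_i-u_i)^+\big].\tag{4}$$

Consequently

$$0\le X_e(L+1)-X_e(L)\le N_e.\tag{5}$$

We have $X_e=0$ at $L_{\min}=\min_ia_i$ and $X_e=U_e$ at $L_{\max}=\max_i(a_i+u_i)$.

For $\pi\ge0$, let $R_e(\pi)$ be the largest $x\in[0,U_e]$ with $F_e(x)\le\pi$. Thus (3) is equivalent to $x_e\le R_e(p_e)$.

**Lemma 1:** On a radio link:

a) $b^e(k)$ and $F_e(k)$ can be computed in $O(N_e)$ operations.

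b) $R_e(\pi)$ can be computed in $O(N_e\log 2N_e)$ operations.

c) For $\lambda\ge1$,
$$R_e(\pi/\lambda)\ge R_e(\pi)-N_e\lceil\log_2\lambda\rceil.\tag{6}$$

Part (a) is the known single-link result [2, 3].

### b) Median search on the levels

Consider a monotone test on the vector $(X_e(L))_e$ that fails at $L_{\min}$ and succeeds at $L_{\max}$. We want integers $L_1<L_2$ such that the test fails at $L_1$, succeeds at $L_2$, and every $X_e$ is affine on $[L_1,L_2]$.

Keep a list of the breakpoints $a_i$ and $a_i+u_i$ that lie strictly inside the current interval. Find their median by linear-time selection [15], test it, and shrink the interval. The terms of (4) whose breakpoints leave the list are absorbed into one affine function per link. The list halves each time, so the search takes $O(\log2N)$ tests and $O(N+n\log 2N)$ other operations.

### c) Box-integer polytopes

A polytope is *box-integer* if its intersection with every box with integer bounds has only integer vertices. These polytopes are the convex hulls of the finite integrally convex sets of discrete convex analysis [16, 17]. Intersection with an integer box preserves the property. So does taking a *slice*, which means fixing coordinates at integer values.

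Call $\sum_ef_e(x_e)$ *admissible* if each $f_e$ is convex and is affine between consecutive integers.

**Lemma 2:** Let $\Omega$ be box-integer and let $\Psi$ be admissible.

a) $\Psi$ attains its minimum over $\Omega$ at an integer point.

b) Let $x,y\in\Omega$ be integer points with $x_e\ne y_e$. There is an integer point $x'\in\Omega$ with $x'_e\ne x_e$ and $x'_f-x_f\in\{0,\operatorname{sign}(y_f-x_f)\}$ for every $f$.

c) Let $x$ be an integer minimizer of $\Psi$ on the slice $x_e=k$. Every nonempty slice $x_e=k'$ has an integer minimizer within distance $|k-k'|$ of $x$.

**Lemma 3:** Let $\Omega$ be box-integer and let $\Psi=\sum_ef_e$ be admissible. Interpolate each $f_e$ linearly on an integer grid that covers the range of $x_e$ and has gaps at most $\Delta$. Every integer minimizer of the interpolated sum is within distance $n\Delta$ of an integer minimizer of $\Psi$.

For totally unimodular systems, Lemma 3 is essentially the proximity theorem of [5]. Lemma 2 uses the local decomposition familiar from [16, 17].

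We access $\Omega$ only through *calls*. A call specifies an integer box and an admissible function with at most $8n$ linear pieces per coordinate. It returns an integer minimizer over the part of $\Omega$ in the box, or reports that this part is empty. The number of pieces in a call is independent of $N$.

## 4. SOLVING THE PROBLEM

### a) Integer loading

The method first locates all link rates approximately, using only the exponents $a_i$. It then uses the exact values $C_i$ inside short windows.

**Some definitions:**

Define $h=\lceil\log_2n\rceil$ and $D=n(h+1)N$.

Let $J$ be a nonempty set of radio links. Let $\Omega'$ be a nonempty slice of the box-integer polytope $\Omega$ in which all other radio links are fixed. Define

$$\Omega'(L)=\{x\in\Omega':x_e\le X_e(L)\text{ for all }e\in J\}.$$

Define the *bottleneck level* as the least integer $L\ge L_{\min}$ for which $\Omega'(L)$ is nonempty.

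**Lemma 4:** The bottleneck level can be found with $O(N)$ calls and $O(nN)$ other operations.

**Lemma 5:** Let $L$ be the bottleneck level, and let $m_e$ be the minimum of $x_e$ on $\Omega'(L+h)$.

a) Every integer minimizer of $\Phi$ on $\Omega'$ lies in $\Omega'(L+h)$.

b) Some $e\in J$ satisfies
$$X_e(L+h)-m_e\le D.\tag{7}$$

Thus one level always determines the optimal rate of at least one link to within $D$ bits, however large the demands are.

**Algorithm 1:** Locating the link rates

Step 1- Set $\Omega'=\Omega$ and let $J$ be the set of radio links.

Step 2- Find the bottleneck level $L$ and the values $m_e$ for $e\in J$.

Step 3- Choose $e\in J$ satisfying (7). Replace $\Omega'$ by its slice $x_e=m_e$ and remove $e$ from $J$. If $J$ is nonempty, go to Step 2.

Step 4- Return any integer point $x^0$ of $\Omega'$.

Stop

**Lemma 6:** Some optimal rate vector of (2) is within distance $nD$ of $x^0$.

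**Algorithm 2:** Finding the exact loading

Step 1- Set $W=2nD$. Give each radio link the window $[x^0_e-nD,\,x^0_e+nD]\cap[0,U_e]$. List the increments that are slopes of $F_e$ in this window, with multiplicity and without sorting.

Step 2- Set $\Delta=\lceil W/(8n)\rceil$. Cut each window into cells of length $\Delta$, the last possibly shorter, and interpolate $F_e$ on this grid. With one call, find an integer minimizer $\hat x$ of the interpolated sum over $\Omega$ within the windows.

Step 3- If $\Delta=1$, return $\hat x$ and the loadings $b^e(\hat x_e)$. Otherwise intersect each window with $[\hat x_e-n\Delta,\,\hat x_e+n\Delta]$ and discard the increments outside it. Set $W=2n\Delta$ and go to Step 2.

Stop

**Theorem 1:** If $\Omega$ is box-integer, Algorithms 1 and 2 solve the NIBL problem exactly with $O(nN)$ calls and $O(n^4N)$ other operations. In particular, $N\cdot\mathrm{poly}(n)$ operations suffice when $\Omega$ is given by finite integer bounds on $x$ together with any one of the following:

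a) flow conservation in a directed network with integer supplies and demands;

b) equations $Ax=q$, where $A$ is totally unimodular with at most $n$ rows and $q$ is integer;

c) the submodular flow constraints $x(\delta^{\rm in}(Y))-x(\delta^{\rm out}(Y))\le\rho(Y)$ for all node sets $Y$. Here $\rho$ is integer-valued and submodular, and evaluating it counts as one operation.

**Remark 1:** Theorem 1 does not rely on unit-cost arithmetic with very long numbers. If the $C_i$ are binary floating-point numbers, one extra sort of the listed increments keeps all numbers at polynomial length. Appendix A gives the details.

### b) General constraints on rates and powers

For the TSBL problem we maintain a polytope $Q$ that contains every solution. A link is *closed* once (3) has been imposed on it throughout $Q$. The set of links still open is $J$.

The largest power available to an open link gives a cap on its rate. Imposing these caps can reduce the available powers, which lowers the caps again. The main point is that each drop of the caps is at most logarithmic in the previous drop, unless some rate is confined to a short window. In that event the link can be closed with few inequalities.

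Define $\sigma=2\lceil\log_24n\rceil$. Whenever a linear program below is infeasible, the algorithm stops and reports that there is no solution.

**Algorithm 3:** Solving the TSBL problem

Step 1- Set $Q=Q^0$ and $J=\{1,\dots,n\}$.

Step 2- If $J$ is empty, return any point of $Q$. Otherwise set $c_e=U_e$ for $e\in J$.

Step 3- For each $e\in J$, find the maximum $\pi_e$ of $p_e$ on $Q$. Let $v$ be the average of the $|J|$ maximizers. Compute the normalized drop
$$r=\max_{e\in J}\frac{c_e-R_e(\pi_e)}{\sigma N_e}.\tag{8}$$
Then, for $e\in J$, set $c_e=R_e(\pi_e)$ and impose $x_e\le c_e$ on $Q$.

Step 4- For each $e\in J$, find the minimum $m_e$ of $x_e$ on $Q$. Let $w$ be the average of the $|J|$ minimizers.

Step 5- If some $e\in J$ has $c_e-m_e\le n\sigma N_e$, close one such link. To do so, impose $p_e\ge\ell(x_e)$ for the line $\ell$ of each unit segment of $F_e$ that meets $[m_e,c_e]$. Remove $e$ from $J$ and go to Step 2.

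Step 6- If $r\le1$, return $(3w+v)/4$. Otherwise go to Step 3.

Stop

Call the constraints *separated* if $Q^0$ is the product of two polytopes of the following kinds:

- a rate polytope $\{\xi:A\xi=q,\ l\le\xi\le l'\}$, where $\xi$ consists of $x$ and auxiliary variables and $A$ is an integer matrix;
- an arbitrary polytope in $p$ and the remaining variables.

In this case let $\kappa\ge1$ bound the absolute values of all subdeterminants of $A$.

**Lemma 7:** Suppose Algorithm 3 reaches Step 6.

a) If $r\le1$, the returned point solves the TSBL problem.

b) If $r>1$, the next value $r'$ of (8) satisfies $r'\le\max(1,\log_2r)$.

c) If $r>1$ and the constraints are separated, then also $r'\le\log_2(2nN\kappa)$.

**Theorem 2:** For every polytope $Q^0$, Algorithm 3 solves the TSBL feasibility problem exactly with at most

$$n(n+1)(1+\log^*K)+1\tag{9}$$

linear programs, where $K=b_{\max}$. For separated constraints, (9) also holds with $K=2nN\kappa$. Each program has the variables of $Q^0$ and $O(nN\log2n)$ additional inequalities. The number of operations between programs is polynomial in $N$ and the number of variables.

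The algorithm does not need to know $\kappa$. For multicommodity routing with $t$ rate variables, $A$ has entries $0,\pm1$, so we may take $\kappa=t^t$. With any power constraints that involve no rates, (9) is then $O(n^2\log^*(N+t))$.

A strongly polynomial algorithm for general linear programming has been announced in [18]. Our proofs do not use it. For rational data, any such algorithm turns the last bound into a data-independent polynomial operation count.

### c) Comparison with the existing algorithms

a) The scaling methods [4–6] start from the full range of the rates. Algorithm 2 is also a scaling method, but Algorithm 1 first reduces that range to $O(n^2N\log2n)$.

b) Fixing one variable per round follows [9], and solving successive bottleneck problems follows work on fair flows such as [14]. Lemma 4 is a discrete Newton iteration [19]. What Lemmas 5 and 6 add is that bottleneck decisions, although inexact for minimum power, cause only a polynomial total error.

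c) Written out as one linear program, the TSBL problem has $\sum_eU_e$ inequalities of type (3). The standard bound for constraint sampling [20] is logarithmic in this number, and hence in $b_{\max}$.

d) Step 3 of Algorithm 3 is bound tightening, as used in global optimization. Averaging coordinate maximizers also appears in the analysis of the max central path [21]. The new ingredient is the iterated-logarithm convergence in Lemma 7.

## 5. WORKED EXAMPLES

No simulations were run. The following examples can be checked by hand.

**Example 1:** A source sends $B=2t$ bits, with $t\ge2$, over a direct link and a three-hop route. Each of the four links has one subcarrier, with $C_i=1$ and $u_i=B$.

The bottleneck level is $t$, and $h=2$. Lemma 5 confines the direct rate to $[t-2,t+2]$. The min-max flow sends $t$ bits on each route and uses power $4\cdot2^t-4$. The optimum sends $t+1$ bits directly and uses $3.5\cdot2^t-4$.

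**Example 2:** Take one subcarrier with $C=1$ and cap $u$, and let $Q^0=\{1\le x\le u,\ 0\le p\le x\}$. The only solution is $x=p=1$.

Each pass of Algorithm 3 replaces the cap $c$ by $R(c)$, which is within 1 of $\log_2(c+1)$. The link closes once $c\le5$. Thus this algorithm can take $\Theta(\log^*u)$ passes.

## 6. CONCLUSION

Under the gap approximation, rate-independent exact loading extends from one link to flows, totally unimodular systems and submodular flows. The work remains linear in the number of subcarriers. With time-sharing, feasibility over an arbitrary polytope of rates and powers costs only an iterated logarithm of the bit caps.

The polynomial factors in $n$ have not been optimized. We have not shown that the iterated logarithm is necessary for every algorithm. It also remains open whether a linear objective can be optimized exactly within the bound of Theorem 2.

## APPENDIX A

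**Proofs of the Lemmas, Theorems and Complexity Bounds**

### Proof of Lemma 1

a) The case $k=U_e$ is immediate. Otherwise apply the median search to link $e$ alone, with the test $X_e(L)>k$. On the resulting interval $X_e$ is affine, so one integer division gives $L$ with $X_e(L)\le k<X_e(L+1)$.

Load all increments below $2^L$, using (4). Each subcarrier with $a_i\le L<a_i+u_i$ has exactly one increment in $[2^L,2^{L+1})$. Select the $k-X_e(L)$ smallest of these by comparing the mantissas $C_i2^{-a_i}$. Equation (1) then gives the power.

b) We have $R_e(0)=0$. For $\pi>0$, put $L=\lfloor\log_2\pi\rfloor$ and $L'=L-\lceil\log_22N_e\rceil$. The increments below $2^{L'}$ sum to less than $2N_e2^{L'}\le\pi$. Any increment of size at least $2^{L+1}$ exceeds $\pi$. Hence

$$X_e(L')\le R_e(\pi)<X_e(L+1)+1.$$

By (5), this interval has length $O(N_e\log2N_e)$. Bisection using part (a), followed by one linear interpolation, finds $R_e(\pi)$.

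c) Remove one bit from every loaded subcarrier of $b^e(k)$. At most $N_e$ bits are lost. The power is at least halved, because $2^{b-1}-1\le(2^b-1)/2$.

Thus $F_e(k-N_e)\le F_e(k)/2$ for integers $k\in[N_e,U_e]$. By linear interpolation the same holds for real $k$ in that interval. It follows that $R_e(\pi/2)\ge R_e(\pi)-N_e$; when $R_e(\pi)<N_e$ this is trivial. Iterating gives (6). □

### Proof of Lemma 2

a) Any minimizer lies in an integer box with sides of length at most 1. On this box $\Psi$ is affine, and the intersection of the box with $\Omega$ has integer vertices.

b) For small $\theta>0$, the point $x+\theta(y-x)$ lies in the integer box spanned by $x$ and $x+\operatorname{sign}(y-x)$. Therefore

$$x+\theta(y-x)=\sum_j\lambda_jx^j,\qquad\lambda_j>0,\quad\sum_j\lambda_j=1,\tag{A1}$$

where the $x^j$ are integer points of $\Omega$ in that box. At least one has $x^j_e\ne x_e$.

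c) By convexity, all slices between $k$ and $k'$ are nonempty. It therefore suffices to treat $|k'-k|=1$.

Let $y$ be an integer minimizer on the slice $k'$, and use (A1). The points $x^j$ on the slice $k$ have total weight $1-\theta$. Those on the slice $k'$ have total weight $\theta$. Since $\Psi$ is affine on the box and convex,

$$\sum_j\lambda_j\Psi(x^j)=\Psi(x+\theta(y-x))\le(1-\theta)\Psi(x)+\theta\Psi(y).$$

Each $\Psi(x^j)$ is at least the minimum on its own slice, so each must equal that minimum. Any $x^j$ on the slice $k'$ is the required point. □

### Proof of Lemma 3

Replace the interpolants by the original functions one coordinate at a time. All intermediate sums are admissible. It suffices to show that each replacement moves an integer minimizer by at most $\Delta$.

Let $x$ be an integer minimizer just before the interpolant $\psi_e$ is replaced by $f_e$, and put $k=x_e$. Let $g(t)$ be the minimum of the other terms over the points of $\Omega$ whose $e$-th coordinate is $t$. The function $g$ is convex, and $k$ minimizes $g+\psi_e$.

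Let $t\ge k+\Delta$ be an integer with $t+1$ in the domain of $g$. The grid cell containing $[k,k+1]$ ends at or before $t$. Convexity gives

$$f_e(t+1)-f_e(t)\ge\psi_e(k+1)-\psi_e(k),\qquad g(t+1)-g(t)\ge g(k+1)-g(k).$$

The right sides have a nonnegative sum. So $g+f_e$ is nondecreasing on the integers from $k+\Delta$ onward. Symmetrically, it is nonincreasing up to $k-\Delta$.

Hence $g+f_e$ has an integer minimizer $k'$ with $|k'-k|\le\Delta$. The point $x$ minimizes the new sum on its own slice. Lemma 2(c) now gives a minimizer of the new sum within distance $\Delta$ of $x$. □

### Proof of Lemma 4

One call tests whether $\Omega'(L)$ is empty. If $\Omega'(L_{\min})$ is nonempty, we are done. Otherwise the median search gives an interval $[L_1,L_2]$ on which all $X_e$ are affine, with $\Omega'(L_1)$ empty and $\Omega'(L_2)$ nonempty. On this interval define

$$H(L)=\min_{x\in\Omega'}\sum_{e\in J}(x_e-X_e(L))^+.$$

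The summands are jointly convex in $(x,L)$, so $H$ is convex. It vanishes exactly when $\Omega'(L)$ is nonempty. At an integer $L$ its value is an integer, obtained by one call.

Start at $L=L_1$. While $H(L)>0$, put $s=H(L)-H(L+1)$ and replace $L$ by $L+\lceil H(L)/s\rceil$. Since $H$ is convex and $H(L_2)=0$, the integer $s$ is positive. By (5), $s\le N$.

Convexity gives $H(L+t)\ge H(L)-ts$ for integers $t\ge0$ with $L+t\le L_2$. So no integer zero is skipped, and the iteration stays in the interval.

If $H$ is still positive after a jump, some unit decrement within the jump was smaller than $s$. By convexity, the next value of $s$ is strictly smaller. There are therefore at most $N$ jumps, each needing two calls and $O(n)$ operations. □

### Proof of Lemma 5

a) Let $x$ be an integer minimizer on $\Omega'$, and let $y$ be an integer point of $\Omega'(L)$. Suppose $x_e>X_e(L+h)$ for some $e\in J$. Then $x_e>y_e$, and Lemma 2(b) gives $x'\in\Omega'$ with $x'_e=x_e-1$. On link $e$ this saves an increment of at least $2^{L+h}\ge n2^L$.

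A radio link $f$ whose rate rises belongs to $J$ and satisfies $x'_f\le y_f\le X_f(L)$. It therefore pays less than $2^L$. No other link pays anything. Hence $\Phi(x')<\Phi(x)$, a contradiction.

b) If $L=L_{\min}$, then $X_e(L+h)\le hN$ and $m_e\ge0$, so (7) holds.

Otherwise, suppose (7) fails for all $e\in J$. For each such $e$, take a point of $\Omega'(L+h)$ minimizing $x_e$. Let $\bar x$ be the average of these points. For every $e\in J$, (5) gives

$$\bar x_e<X_e(L+h)-\frac{D}{|J|}\le X_e(L+h)-(h+1)N\le X_e(L-1).$$

Thus $\bar x\in\Omega'(L-1)$, contradicting the choice of $L$. □

### Proof of Lemma 6

Consider one round, which replaces $\Omega'$ by its nonempty slice $x_e=m_e$. Let $k$ be the $e$-th coordinate of an integer minimizer on $\Omega'$. By Lemma 5(a) and (7), $|k-m_e|\le D$.

By Lemma 2(c), every integer minimizer on the new slice is within distance $D$ of an integer minimizer on the slice $x_e=k$. The latter minimizes $\Phi$ on all of $\Omega'$.

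On the final slice $\Phi$ is constant, so $x^0$ is a minimizer there. Going back through at most $n$ rounds proves the lemma. □

### Proof of Theorem 1

*Correctness.* By Lemma 6, the initial windows contain an optimum. Apply Lemma 3 to $\Omega$ restricted to the current windows. It shows that the windows produced by Step 3 of Algorithm 2 still contain an optimum. When $\Delta=1$ the interpolation is exact, so the output is optimal.

*Complexity.* By Lemma 4 and $|J|\le N$, Algorithm 1 takes $O(nN)$ calls and $O(n^2N)$ other operations.

The increments in a window $[\alpha,\beta]$ are the numbers $C_i2^j$ with $b^e_i(\alpha)\le j<b^e_i(\beta)$. By Lemma 1(a), they can be listed in $O(N_e+W)$ operations.

The slopes of an interpolant are the averages of at most $8n$ consecutive rank blocks of this list. Recursive selection at the middle block boundary finds the blocks in $O(W\log2n)$ operations. Two more selections trim the list to the next window.

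If $\Delta\ge2$, then $W>8n$. The next value of $W$ is then $2n\Delta<W/4+2n<W/2$. So the costs of the passes form a geometric series. Algorithm 2 takes $O(n^2D\log2n)=O(n^4N)$ operations and $O(\log2nN)$ calls.

*The three special cases.* We use two published facts.

- A totally unimodular system with integer right side and bounds has integer vertices. An optimal vertex for a linear objective can be found in a number of operations polynomial in the dimensions [9].
- A submodular flow polytope with integer data has integer vertices [22]. An integer minimum-cost submodular flow can be found with a number of operations and evaluations of $\rho$ polynomial in the size of the graph [10].

Both classes are closed under changes of the integer bounds, so their polytopes are box-integer. Case (a) is a special case of (b).

To implement a call, replace each variable by one bounded variable per linear piece. This repeats columns in case (b) and creates parallel arcs in case (c), so the class is preserved. By convexity, the resulting linear problem is equivalent to the call. It has $O(n^2)$ variables, so a call takes $\mathrm{poly}(n)$ operations. □

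### Proof of Remark 1

Algorithm 1 uses only integers of polynomial length. Computing $b^e(k)$ needs only such integers and comparisons of mantissas. It remains to treat the $M$ increments listed in Algorithm 2.

Let all mantissas be multiples of $1/\mu$, and put $\gamma=\lceil\log_22M\mu\rceil$. Sort the exponents of the increments, and split them into blocks at every gap of at least $\gamma$.

Consider a combination of the increments with coefficients $0,\pm1$. A nonzero contribution from a block with least exponent $j$ has magnitude at least $2^j/\mu$. All lower blocks together contribute less than $M2^{j-\gamma+1}\le2^j/\mu$. So the highest block with a nonzero contribution determines the sign.

Shorten every gap between blocks to $\gamma$, and shift the least exponent to zero. All these signs are preserved. Hence so are the order of the increments and the integer minimizers within the windows. The exponents are now at most $M\gamma$. The algorithms of [9, 10] keep numbers at polynomial length on such inputs. □

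### Proof of Lemma 7

Let $Q^-$ and $Q^+$ be the polytope before and after the latest execution of Step 3. Let $c_e=R_e(\pi_e)$ be the new caps.

Every point of $Q^-$ obeys the old caps and has nonnegative powers. By (8), the point $v\in Q^-$ satisfies

$$p_e(v)\ge\pi_e/n,\qquad x_e(v)\le c_e+r\sigma N_e\qquad(e\in J).\tag{A2}$$

No link was closed in Step 5, so $m_e<c_e-n\sigma N_e$ for all $e\in J$. Therefore the average $w\in Q^+$ satisfies

$$x_e(w)\le c_e-\sigma N_e\qquad(e\in J).\tag{A3}$$

a) Let $y=(3w+v)/4\in Q^-$. For $e\in J$, (A2) and (A3) give $x_e(y)\le c_e-\sigma N_e/2$ and $p_e(y)\ge\pi_e/(4n)$. By (6),

$$R_e(p_e(y))\ge c_e-N_e\lceil\log_24n\rceil=c_e-\sigma N_e/2\ge x_e(y).$$

So (3) holds at $y$ on the open links. On the closed links it holds throughout $Q^-$.

b) We prove a slightly more general statement. Suppose some point $v'\in Q^-$ satisfies (A2) with a number $s\ge1$ in place of $r$. Put

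$$y=\frac{sw+v'}{1+s}.$$

By (A3), $x_e(y)\le c_e$ for $e\in J$. Thus $y\in Q^+$. Moreover $p_e(y)\ge\pi_e/(2ns)$.

The next maximum of $p_e$ is therefore at least $\pi_e/(2ns)$. By (6), the next drop of $c_e$ is at most

$$N_e\lceil\log_22ns\rceil\le N_e(\sigma/2+\log_2s).$$

Since $\sigma\ge4$,

$$r'\le\tfrac12+\tfrac14\log_2s\le\max(1,\log_2s).\tag{A4}$$

Taking $v'=v$ and $s=r$ proves (b).

c) We use the sign-consistent circuit decomposition [23, Lemma 2.1]. Every vector of $\ker A$ is a sum of support-minimal kernel vectors whose nonzero entries have the same signs as the corresponding entries of that vector. By Cramer's rule, any two nonzero entries of a summand have ratio at most $\kappa$ in absolute value.

Decompose $\xi(v)-\xi(w)$ in this way. Let $g$ be the sum of those summands that are nonzero on at least one closed link. Then $g$ agrees with $\xi(v)-\xi(w)$ on every closed link. The rate of a closed link $f$ varies by at most $n\sigma N_f$ on $Q^-$. Sign-consistency therefore gives

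$$\|g\|_\infty\le\kappa\sum_{f\notin J}|x_f(v)-x_f(w)|\le\kappa n\sigma N.\tag{A5}$$

Let $v'$ have rate part $\xi(w)+g$, and let all its other coordinates be those of $v$. We check that $v'\in Q^-$.

- Its rate part solves $A\xi=q$ and lies coordinatewise between $\xi(w)$ and $\xi(v)$. So it obeys all bounds and caps of $Q^-$.
- Its power part is that of $v$, so it lies in the power polytope.
- On each closed link it has the same rate and power as $v$. So it obeys the inequalities added in Step 5.

By (A3), (A5) and $N_e\ge1$, the point $v'$ satisfies (A2) with $s=2nN\kappa\ge2$ in place of $r$. Now (A4) proves (c). □

### Proof of Theorem 2

*Correctness.* We show by induction that $Q$ contains every solution. A solution in $Q$ satisfies $x_e\le R_e(p_e)\le R_e(\pi_e)$, so it survives Step 3. It survives Step 5 because each added line lies below the convex function $F_e$. A report of infeasibility is therefore correct.

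When link $e$ is closed, its rate lies in $[m_e,c_e]$ throughout $Q$. On this interval the maximum of the added lines equals $F_e$. So (3) holds on that link from then on, and a point returned in Step 2 is a solution. A point returned in Step 6 is a solution by Lemma 7(a).

*Number of programs.* Call the work between two visits to Step 2 a phase. At the first execution of Step 3 in a phase, $r\le\max_eU_e/N_e\le b_{\max}$. By Lemma 7(b), each return from Step 6 to Step 3 lowers $\log^*r$ by at least one. The phase cannot continue once $r\le1$. Hence Step 3 is executed at most $1+\log^*b_{\max}$ times per phase.

For separated constraints, put $K=2nN\kappa$. By Lemma 7(c), the second value of $r$ in a phase has $\log^*r\le\log^*K-1$. So Step 3 is executed at most $1+\log^*K$ times per phase.

Each pass through Steps 3 and 4 solves $2|J|$ programs. The size of $J$ falls by one between phases, and $\sum_{j=1}^n2j=n(n+1)$. One more program is needed if $J$ becomes empty. This proves (9).

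*Size of the programs.* The polytope $Q$ only shrinks, so only the latest cap imposed on each link has to be kept. Closing link $e$ adds at most $n\sigma N_e+2$ inequalities. The total is $O(nN\log2n)$. By Lemma 1, the caps and lines are computed in polynomially many operations. □
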